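# A cube-root law for the uniform stability of full-batch DMAdam and Adam on smooth convex losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** DMAdam is a variant of Adam whose stabilizer $\epsilon$ accumulates in the second moment. Its uniform stability has so far been supported by experiments. We determine the worst-case uniform stability of both methods for full-batch training on convex, Lipschitz, smooth losses, with a fixed stabilizer inside the square root. The step sizes are $\eta k^{-q}$ with $\eta$ sufficiently small, and $1-\beta_k\propto k^{-p}$, where $q\ge0$, $0\le p<1$, $q+p/2<1$, and $p=0$ for Adam. If $q+9p/2\ge1$, DMAdam obeys the stability bound of gradient descent. Otherwise, in every dimension $d\ge4$ and for large samples, $K$ iterations amplify that bound by a worst-case factor $\exp\big(\Theta\big((\eta K^{1-q-9p/2})^{1/3}\big)\big)$. In particular, with constant hyperparameters and $n$ examples, both methods lose uniform stability after $\Theta(\eta^{-1}\ln^3n)$ iterations.

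## 1. Introduction

Uniform stability bounds the effect of replacing one training example, and thereby the generalization error [2]. On smooth convex losses, a small gradient step is non-expansive. Hardt et al. [3] used this to bound the stability of SGD by the sum of its step sizes divided by $n$, and the same bound is tight for gradient descent [4]. In contrast, Attia and Koren [5] showed that full-batch Nesterov acceleration is exponentially unstable.

Less is known for adaptive methods. Nguyen et al. [6] bounded the stability of Adam [7] without momentum, and their bound is exponential in the number of iterations when the second-moment parameter is constant. Jiang et al. [1] introduced DMAdam, which adds $\epsilon$ to the second moment at every iteration, as AdaBelief [8] and EAdam [9] do. They inferred its uniform stability from an experiment. We ask how far that conclusion can be turned into a theorem for convex losses and exact gradients.

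Our contributions, for power schedules and Lipschitz smooth convex losses, are as follows.

- For small steps, we bound the amplification exponent by the cube root of an explicit quantity $Q$. The bound is independent of the dimension and allows momentum.
- We construct four-dimensional losses that attain this exponent, however small the steps are.
- We deduce that, for small steps and $d\ge4$, DMAdam obeys the bound of gradient descent exactly when $q+9p/2\ge1$.

## 2. Preliminaries

### 2.1. Notation

Products, quotients and functions of vectors act coordinatewise, and $\|\cdot\|$ is the Euclidean norm. For a sample $S=(\xi_1,\dots,\xi_n)$, let $f_S=\frac1n\sum_i\ell(\cdot;\xi_i)$.

Positive constants $c,C$ may change from line to line. They depend only on the parameters $G,L,\epsilon,b,p,q,\beta'$ introduced below, and never on $\eta,K,n,d$. We write $A\asymp B$ for $cB\le A\le CB$.

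### 2.2. DMAdam and Adam algorithms

Let $g^k=\nabla f_S(x^k)$ and $m^0=v^0=0$. DMAdam [1, Algorithm 1] is

$$m^k=\frac{m^{k-1}}{\sqrt{k+1}}+\alpha_kg^k,\qquad v^k=\beta_kv^{k-1}+(1-\beta_k)(g^k)^2+\epsilon,\qquad x^{k+1}=x^k-\frac{\eta_km^k}{\sqrt{v^k+\epsilon}}.$$

We take $\alpha_k$ constant and absorb it into $\eta_k$, so that $\alpha_k=1$.

Adam, with constants $\beta',\beta\in[0,1)$, uses $m^k=\beta'm^{k-1}+(1-\beta')g^k$, $v^k=\beta v^{k-1}+(1-\beta)(g^k)^2$ and

$$x^{k+1}=x^k-\eta_k\frac{m^k/(1-\beta'^k)}{\sqrt{v^k/(1-\beta^k)+\epsilon}}.$$

Both methods start from $x^1=0$ and output $P(S)=x^{K+1}$.

## 3. Stability analysis of DMAdam and Adam

We begin with the assumptions and a common form of the two methods. Theorem 1 then gives the upper bound and Theorem 2 the matching example. Corollary 1 identifies the stable schedules.

**Assumption 1.** Each $\ell(\cdot;\xi):\mathbb R^d\to\mathbb R$ is convex, bounded below, $G$-Lipschitz and $L$-smooth.

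**Assumption 2.** The schedules are $\eta_k=\eta k^{-q}$ and $b_k:=1-\beta_k=bk^{-p}$, where $\eta,b\in(0,1]$, $q\ge0$, $0\le p<1$ and $a:=q+p/2<1$. For Adam, $p=0$ and $b=1-\beta$. The stabilizer $\epsilon>0$ is fixed.

**Definition 1.** The worst-case uniform stability $\epsilon_{\rm stab}(K,n)$ is the supremum of $\ell(P(S);\xi)-\ell(P(S');\xi)$ over losses satisfying Assumption 1, samples $S,S'$ of size $n$ that differ in one example, and test examples $\xi$.

Given numbers $\mu_k$, define two averages of a sequence $z$, both started at zero:

$$(\mathsf Mz)^k=\mu_k(\mathsf Mz)^{k-1}+(1-\mu_k)z^k,\qquad(\mathsf Vz)^k=(1-b_k)(\mathsf Vz)^{k-1}+b_kz^k.$$

**Lemma 1.** *Under Assumption 2, both methods have the form*

$$x^{k+1}=x^k-\gamma_kD^k,\qquad D^k=\frac{(\mathsf Mg)^k}{\sqrt{1+\rho_k(\mathsf V(g^2))^k}}.\tag{1}$$

*Here $\mu_1=0$, $0\le\mu_k\le\mu$ for a constant $\mu<1$, $\gamma_k\asymp\eta k^{-a}$, and $\rho_k\asymp k^{-p}$ is non-increasing. The sequences $\zeta_k=\gamma_k\mu_k/(1-\mu_k)$ and $\zeta_k'=\gamma_k\rho_k(1-b_k)/b_k$ are at most $C\gamma_k$ and have total variation at most $C$.*

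**Proof.** See Appendix A.1. □

Thus $\gamma_k$ is the effective step size, and $\rho_k$ measures how strongly the preconditioner depends on the data. Our bounds involve

$$T=\eta K^{1-q-p/2}\asymp\sum_{k\le K}\gamma_k,\qquad Q=K^{-4p}T=\eta K^{1-q-9p/2}.$$

Gradient descent with small steps $\gamma_k$ has stability of order $T/n$ [3,4].

### 3.1. Upper bound

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold. There is a constant $\eta_*>0$ such that, for $\eta\le\eta_*$ and all $K,n,d$,*

$$\epsilon_{\rm stab}(K,n)\le C\,\frac{1+T}{n}\,\exp\big(CQ^{1/3}\big).$$

*For pairs of samples whose objectives both satisfy $f(x^1)-\inf f\le\Delta$, the bound also holds with $\Delta$ in place of $Q$.*

**Proof.** See Appendix B.1. □

The bounds in [6] need no convexity and allow stochastic gradients, but they assume steps of order $1/k$ and no momentum. For constant $\beta$ they contain the factor $\exp(C(1-\beta)K)$. In our setting, the exponent is at most of order $K^{1/3}$, even with constant steps.

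### 3.2. Lower bound

**Theorem 2.** *Under Assumptions 1 and 2, $\epsilon_{\rm stab}(K,n)\ge cT/n$. Moreover, there is a constant $Q_0$ such that, for $d\ge4$, $Q\ge Q_0$ and all $n$,*

$$\epsilon_{\rm stab}(K,n)\ge c\min\left\{\frac Tn\exp\big(cQ^{1/3}\big),\ \frac{Q}{\ln^{7/2}Q}\right\}.$$

*The objectives that attain this second bound satisfy $f(x^1)-\inf f\le CT$.*

**Proof.** See Appendix B.2. □

When $p=0$, we have $Q=T$. The second term of the minimum is then within a polylogarithmic factor of the total distance that the iterates can travel. The example also shows that the exponent $\Delta^{1/3}$ in Theorem 1 is optimal for $p=0$.

The mechanism is parametric resonance, and the following heuristic explains the exponent. Put $\rho=K^{-p}$. A gradient oscillation of amplitude $r$ changes the preconditioner by a fraction $\rho r$, and a perturbation rotating in phase gains that fraction per turn. Convexity imposes two limits:

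- Rotation is dissipative, so a profitable turn takes effective time at least $1/(\rho r)$.
- Each oscillation lowers the squared gradient norm by about $r^2$, so at most $r^{-2}$ turns are possible.

The logarithmic gain is therefore $\min\{\rho^2r^2T,\rho/r\}$, whose maximum over $r$ is $Q^{1/3}$.

As in [5], our example gradually uses up the slope of a long descent, and the replaced example acts only at the start. The instability in [5] comes from momentum tending to one. Ours comes from the preconditioner and also occurs without momentum.

### 3.3. Stability threshold

**Corollary 1.** *Suppose that Assumptions 1 and 2 hold, $d\ge4$, and $\eta\le\eta_*$ is fixed.*

1. *If $q+9p/2\ge1$, then $\epsilon_{\rm stab}(K,n)\asymp T/n$ whenever $T\ge1$.*
2. *If $q+9p/2<1$, then $\ln\sup_n\big(n\,\epsilon_{\rm stab}(K,n)/T\big)\asymp Q^{1/3}$ for large $K$. For large $n$, the least $K$ with $\epsilon_{\rm stab}(K,n)\ge1$ satisfies*

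$$K\asymp\big(\eta^{-1}\ln^3n\big)^{1/(1-q-9p/2)}.$$

**Proof.** See Appendix B.3. □

The schedule $q=p=1/2$ analyzed in [1] falls under the first case, with stability of order $\eta K^{1/4}/n$. Much longer steps remain stable: $q=0$, $p=2/9$ gives $T=\eta K^{8/9}$, the largest value in that case.

A constant $\beta_k$, as in the experiments of [1], always falls under the second case. With constant steps, stability then lasts for $\Theta(\eta^{-1}\ln^3n)$ iterations. This compares with $\Theta(n/\eta)$ for gradient descent and $\Theta(\ln n)$ for Nesterov's method with step size of order $1/L$ [5].

## 4. Conclusion

For small steps on Lipschitz smooth convex losses in dimension at least four, the worst-case instability of full-batch DMAdam and Adam has exponent $Q^{1/3}$. Accumulating the stabilizer removes the instability exactly when $q+9p/2\ge1$.

The constants depend on $G^2/\epsilon$ and have not been optimized. The hard losses depend on $K$, $n$ and the schedule. We make no claim about mini-batch gradients or about sharpness in dimensions below four.

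## Appendix A. Auxiliary lemmas

### A.1. Proof of Lemma 1

For Adam, take $1-\mu_k=(1-\beta')/(1-\beta'^k)$, $\rho_k=1/(\epsilon(1-\beta^k))$ and $\gamma_k=\eta_k/\sqrt\epsilon$. Then $\zeta_k$ and $\zeta'_k$ are products of bounded monotone sequences, and all claims follow.

For DMAdam, let $\chi_0=e_0=0$, $\chi_k=1+\chi_{k-1}/\sqrt{k+1}$ and $e_k=(1-b_k)e_{k-1}+\epsilon$. Then (1) holds with

$$\mu_k=1-1/\chi_k,\qquad\rho_k=1/(e_k+\epsilon),\qquad\gamma_k=\eta_k\chi_k\sqrt{\rho_k}.$$

Induction gives $1\le\chi_k\le2$. Since $\chi_5<\chi_4$, it also shows that $\chi_k$ decreases for $k\ge4$.

Likewise $e_k\le\epsilon/b_k$, so $e_k$ is non-decreasing. Summing its increments over $(k/2,k]$ gives $e_k\ge\epsilon k/2-2kb_ke_k$. Hence $e_k\asymp k^p$.

Finally, $\rho_k^{3/2}k^p$ is bounded and its increments are at most $Cpk^{-1-p/2}$, so it has bounded variation. All other factors of $\zeta_k$ and $\zeta'_k$ are bounded and monotone for $k\ge4$. □

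### A.2. Properties of the averages

Put $z^0=0$. Both averages at time $k$ are convex combinations of $z^0,\dots,z^k$, and $\mathsf M$ gives no weight to $z^0$. The indices $j\le k-l$ have total weight at most

$$\mu^l\ \text{ in }\mathsf M,\qquad e^{-lb_k}\ \text{ in }\mathsf V.\tag{2}$$

For $j\ge1$, the weight of $z^j$ in $(\mathsf Vz)^k$ is at most $b_je^{-b_j(k-j)/2}$ if $k\le2j$, and at most $e^{-bk^{1-p}/2}$ otherwise. Its sum over $k$ is therefore at most $C$, and the same holds for $\mathsf M$. Since $\gamma_k\le C\gamma_j$ for $j\le k$, Jensen's inequality gives

$$\sum_{k\le N}\gamma_k\big(\|(\mathsf Mz)^k\|^2+\|(\mathsf Vz)^k\|^2\big)\le C\sum_{k\le N}\gamma_k\|z^k\|^2.\tag{3}$$

### A.3. Oscillation of the gradients

Consider a run on a function $f$ satisfying Assumption 1, with $\eta$ sufficiently small. Write

$$u^k=(\mathsf V(g^2))^k,\qquad w^k=\sqrt{1+\rho_ku^k},\qquad\phi_k(t)=\frac t{\sqrt{1+\rho_kt^2}}.$$

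On $[-G,G]$ we have $c\le\phi_k'(t)=(1+\rho_kt^2)^{-3/2}\le1$. We use the standard co-coercivity inequality $\langle\nabla f(x)-\nabla f(x'),x-x'\rangle\ge\|\nabla f(x)-\nabla f(x')\|^2/L$.

The next proof uses a potential in gradient space, as in dual space preconditioning [10].

**Lemma 2.** *Let $\varepsilon_k=\|g^{k+1}-g^k\|+\|(\mathsf Mg)^k-g^k\|+\rho_k\|u^k-(g^k)^2\|$. Then $\|D^k-\phi_k(g^{k+1})\|\le C\varepsilon_k$ and $\sum_k\varepsilon_k^2\le C$.*

**Proof.** The first claim follows from (1). For the second, define

$$\Psi(g,u,\rho)=\sum_i\left[\frac{g_i^2}{2\sqrt{1+\rho u_i}}+\int_0^{u_i}\frac{\rho s\,ds}{4(1+\rho s)^{3/2}}\right],\qquad\text{so that}\quad\partial_{u_i}\Psi=\frac{\rho(u_i-g_i^2)}{4(1+\rho u_i)^{3/2}}.$$

Since $\|g\|^2\le G^2$ and $\|u\|_1\le G^2$, we have $0\le\Psi\le C$ and $|\partial_\rho\Psi|\le G^4$. We update the three arguments in turn.

By co-coercivity, $\langle g^{k+1}-g^k,D^k\rangle\le-\|g^{k+1}-g^k\|^2/(L\gamma_k)$. Replacing $g^k$ by $g^{k+1}$ thus changes $\Psi$ by at most

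$$\Big(1-\frac1{L\gamma_k}\Big)\|g^{k+1}-g^k\|^2+\tfrac12\|(\mathsf Mg)^k-g^k\|^2.$$

Updating $\rho$ adds at most $G^4(\rho_k-\rho_{k+1})$. Updating $u$ moves it a fraction $b_{k+1}$ of the way to $(g^{k+1})^2$. This lowers $\Psi$ by at least $c\rho_{k+1}b_{k+1}\|u^{k+1}-(g^{k+1})^2\|^2$.

Moreover, $\|(\mathsf Mg)^k-g^k\|\le\sum_{j<k}\mu^{k-j}\|g^{j+1}-g^j\|$, so

$$\sum_{k\le N}\|(\mathsf Mg)^k-g^k\|^2\le C\sum_{k\le N}\|g^{k+1}-g^k\|^2.$$

Summing the changes of $\Psi$ proves the claim, because $\eta$ is small and $b_k\asymp\rho_k$. □

The next lemma is the source of the cube root. Its proof averages tangent planes, as in dual averaging [11], and is related to the Zames–Falb inequalities used in [12].

**Lemma 3.** *Let $\Lambda\ge1$ and $\lambda_k=\gamma_k/(\Lambda k^{2p})$. Define $\bar g^1=g^1$, $r^k=g^{k+1}-\bar g^k$ and $\bar g^{k+1}=\bar g^k+\lambda_kr^k$. Then $\sum_k\lambda_k\|r^k\|^2\le C$, with $C$ independent of $\Lambda$.*

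**Proof.** Let $l_k$ be the tangent affine function of $f$ at $x^k$. Put $\bar l_1=l_1$ and $\bar l_{k+1}=(1-\lambda_k)\bar l_k+\lambda_kl_{k+1}$. Then $\bar l_k\le f$, and $\bar l_k$ has slope $\bar g^k$. The gaps $W_k=(f-\bar l_k)(x^k)\ge0$ satisfy $W_1=0$ and, by convexity,

$$W_{k+1}\le(f-\bar l_k)(x^{k+1})\le W_k-\gamma_k\langle r^k,D^k\rangle.$$

Dividing by the non-decreasing sequence $\Lambda k^{2p}$ and summing gives $\sum_{k\le N}\lambda_k\langle r^k,D^k\rangle\le0$.

Let $\Phi_k(g)=\sum_i\int_0^{g_i}\phi_k$, which is $1$-smooth. Lemma 2 and $\phi_k'\ge c$ give

$$\begin{aligned}\lambda_k\langle r^k,D^k\rangle&\ge\lambda_k\langle r^k,\phi_k(\bar g^k)\rangle+c\lambda_k\|r^k\|^2-C\varepsilon_k^2\\&\ge\Phi_k(\bar g^{k+1})-\Phi_k(\bar g^k)+(c-\lambda_k/2)\lambda_k\|r^k\|^2-C\varepsilon_k^2.\end{aligned}$$

On the ball of radius $G$, we have $0\le\Phi_k\le G^2$ and $|\Phi_{k+1}-\Phi_k|\le G^4(\rho_k-\rho_{k+1})$. The $\Phi_k$ terms therefore sum to at least $-C$. Since $\lambda_k\le C\eta$, the lemma follows. □

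### A.4. Convex interpolation

We need the following form of the interpolation theorem of Taylor et al. [13].

**Lemma 4.** *Let $A_j$ be finitely many affine functions with slopes $g_j$, where $\|g_j\|\le G/2$. There is a convex, $G/2$-Lipschitz, $L/2$-smooth function $F\ge\max_jA_j$ with the following property. If*

$$A_i(x)-A_j(x)\ge\|g_i-g_j\|^2/L\quad\text{for all }j,$$

*then $F(x)=A_i(x)$ and $\nabla F(x)=g_i$. Every orthogonal symmetry of the family is a symmetry of $F$.*

**Proof.** Take the Moreau envelope

$$F(x)=\min_z\Big[\max_j\big(A_j(z)+\|g_j\|^2/L\big)+\tfrac L4\|x-z\|^2\Big].$$

It has the stated regularity and symmetry. The envelope of the $j$th term alone is $A_j$, so $F\ge A_j$. Under the stated condition, the $i$th term is maximal at $z=x-2g_i/L$. This point is then the minimizer, which gives the value and the gradient. □

## Appendix B. Proofs of the main results

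### B.1. Proof of Theorem 1

**Step 1: reduction to small perturbations.** Let $f,\tilde f$ satisfy Assumption 1 and $\sup\|\nabla f-\nabla\tilde f\|\le\delta$. We show that their outputs are within $C\delta(1+T)e^{CQ^{1/3}}$ of each other when $\delta$ is below a threshold independent of the two functions.

This suffices. Join $f_S$ to $f_{S'}$ by $m$ equal steps of convex combination, so that $\delta=2G/(nm)$. Take $m$ large, add the distances and multiply by $G$. A bound $\Delta$ on the initial gap passes to all the intermediate functions.

Put $z^k=\tilde x^k-x^k$, $h^k=\tilde g^k-g^k$ and

$$Z_k=\delta+\max_{j\le k}\|z^j\|,\qquad H_k=\|h^k\|+\|(\mathsf Mh)^k\|+\|(\mathsf V(gh))^k\|\le CZ_k.$$

The update is Lipschitz, so $Z_{k+1}\le CZ_k$. Hence $Z_k=O_K(\delta)$, where $O_K$ allows dependence on $K$. Co-coercivity gives

$$\langle h^k,z^k\rangle\ge\|h^k\|^2/(2L)-C\delta Z_k.\tag{4}$$

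Expanding (1) gives

$$\tilde D^k-D^k=\frac{(\mathsf Mh)^k}{w^k}-\frac{\rho_k(\mathsf Mg)^k}{(w^k)^3}(\mathsf V(gh))^k+O_K(\delta^2).\tag{5}$$

In particular, $\|z^{k+1}-z^k\|\le C\gamma_kH_k+O_K(\delta^2)$.

**Step 2: a slowly varying metric.** Apply Lemma 3 to the run on $f$, with $\Lambda$ to be chosen. Define

$$\bar w^k=\sqrt{1+\rho_k(\bar g^k)^2},\qquad\sigma_k=\rho_k\|r^k\|+\varepsilon_k,\qquad\nu_k=\|(\bar w^{k+1})^2-(\bar w^k)^2\|.$$

Each of $\|w^k-\bar w^k\|$, $\rho_k\|g^k-\bar g^k\|$, $\rho_k\|(\mathsf Mg)^k-\bar g^k\|$ and $\|\bar g^{k+1}-\bar g^k\|$ is at most $C\sigma_k$. Multiply (5) by $(\bar w^k)^3$ and use $(\bar w^k)^2-\rho_k(\bar g^k)^2=1$. This gives

$$(\bar w^k)^3(\tilde D^k-D^k)=h^k+(\bar w^k)^2(\mathsf Mh-h)^k-\rho_k\bar g^k(\mathsf V(gh)-gh)^k+R^k,\tag{6}$$

where $\|R^k\|\le C\sigma_kH_k+O_K(\delta^2)$. The energy $E_k=\langle(\bar w^k)^3z^k,z^k\rangle\ge\|z^k\|^2$ satisfies

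$$E_{k+1}-E_k\le-2\gamma_k\langle z^k,(\bar w^k)^3(\tilde D^k-D^k)\rangle+C\gamma_k^2H_k^2+C\nu_kZ_k^2+O_K(\delta^3).\tag{7}$$

**Step 3: the memory terms.** The recursions for the averages give

$$\begin{aligned}\gamma_k(\mathsf Mh-h)^k&=\zeta_k\big[(\mathsf Mh)^{k-1}-(\mathsf Mh)^k\big],\\\gamma_k\rho_k(\mathsf V(gh)-gh)^k&=\zeta'_k\big[(\mathsf V(gh))^{k-1}-(\mathsf V(gh))^k\big].\end{aligned}$$

Put $\nu_k'=\nu_k+|\zeta_{k+1}-\zeta_k|+|\zeta'_{k+1}-\zeta'_k|$. The increments of $\zeta_k(\bar w^k)^2z^k$ and $\zeta_k'\bar g^kz^k$ have norm at most

$$C\big(\gamma_k^2H_k+\gamma_k\sigma_kZ_k+\nu_k'Z_k\big)+O_K(\delta^2).$$

Sum (7) over $k\le N$, and sum the two memory terms of (6) by parts. Their boundary terms are at most $C\eta Z_N^2$. Together with (4), this yields

$$\|z^{N+1}\|^2\le\sum_{k\le N}\Big[-\frac{\gamma_k}L\|h^k\|^2+C\big(\gamma_k\delta Z_k+\gamma_k\sigma_kH_kZ_k+\gamma_k^2H_k^2+\nu'_kZ_k^2\big)\Big]+C\eta Z_N^2+O_K(\delta^3).$$

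By (3), $\sum_{k\le N}\gamma_kH_k^2\le C\sum_{k\le N}\gamma_k\|h^k\|^2$. For small $\eta$, Young's inequality therefore removes the terms containing $H_k$, at the cost of $C\sum\gamma_k\sigma_k^2Z_k^2$.

Put $c_k=\gamma_k\sigma_k^2+\nu_k'$, and take $\delta$ so small that the last error is at most $\delta^2$. The resulting bound is monotone in $N$, so

$$Z_{N+1}^2\le C\delta^2+C\sum_{k\le N}(\gamma_k\delta Z_k+c_kZ_k^2)+C\eta Z_N^2.$$

Absorb the last term, divide by $Z_{N+1}$ and apply the discrete Grönwall inequality:

$$Z_{K+1}\le C\delta\exp\Big(C\sum_{k=1}^Kc_k\Big)+C\delta\sum_{j\le K}\gamma_j\exp\Big(C\sum_{k=j}^Kc_k\Big).\tag{8}$$

**Step 4: choice of $\Lambda$.** Both $\|\bar g^k\|$ and $\|\bar g^{k+1}\|$ are at most $\|g^{k+1}\|+\|r^k\|$. Hence

$$\nu_k\le C(\rho_k-\rho_{k+1})+2\rho_k\lambda_k\|r^k\|\big(\|g^{k+1}\|+\|r^k\|\big).$$

Since $\lambda_k\asymp\gamma_k\rho_k^2/\Lambda$, Lemmas 1–3 and the Cauchy–Schwarz inequality give

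$$\sum_{k=j}^Kc_k\le C\Lambda+C\Big(\frac1\Lambda\sum_{k=j}^K\gamma_k\rho_k^4\|g^{k+1}\|^2\Big)^{1/2}.\tag{9}$$

If $a+4p<1$, the inner sum is at most $CQ$. Taking $\Lambda=\max\{1,Q^{1/3}\}$ in (8) proves the bound.

If $a+4p\ge1$, take $\Lambda=1$. Then (9) is at most $C+C\sqrt{\eta\ln(K/j)}$. The second term of (8) is at most $C\delta\sum_j\gamma_j(K/j)^{(1-a)/2}\le C\delta T$. The first is at most $C\delta(1+T)$, because $\eta\ln K\le C+C\ln(1+T)$.

Finally, convexity and Lemma 2 give

$$f(x^{k+1})-f(x^k)\le-\gamma_k\langle g^{k+1},D^k\rangle\le-c\gamma_k\|g^{k+1}\|^2+C\varepsilon_k^2.$$

If the initial gap is at most $\Delta$, the inner sum in (9) is therefore at most $C(1+\Delta)$. Taking $\Lambda=\max\{1,\Delta^{1/3}\}$ proves the last claim. □

### B.2. Proof of Theorem 2

For any two points, there is a one-sided Huber loss that satisfies Assumption 1 and is affine with slope $G$ along the segment between them. It therefore suffices to separate the outputs.

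For the first bound, let all losses in $S'$ vanish. To obtain $S$, replace one of them by a loss with constant gradient $(G,0,\dots,0)$ on the region that the run can reach. By (1), the outputs are at least $cT/n$ apart.

For the second bound we may take $d=4$. We prescribe a sequence of gradients, analyze the resulting run, and then realize these gradients by a convex function. Auxiliary symbols from Appendices A.3 and B.1, other than $\phi_k$, are reused with new meanings.

We fix a small constant $\kappa$ and then take $Q_0$ large. Until the end of the proof, $c$ and $C$ do not depend on $\kappa$. Note that $K\ge T\ge Q$.

**Step 1: the prescribed run.** Put $\gamma=T/K\le1$ and $\rho=K^{-p}$. We have $\gamma_k\ge c\gamma$ for $k\le K$. For $K/8\le k\le K$, we also have $\gamma_k\asymp\gamma$ and $\rho_k\asymp b_k\asymp\rho$.

There are two amplification stages. The first starts at $N_1=\lceil K/4\rceil$ and has $\Lambda=\kappa Q^{1/3}$. The second starts at $N_2=\lceil3K/4\rceil$ and has $\Lambda=\kappa^{-2}\ln Q$. Both values lie in $[\kappa^{-1},\kappa Q^{1/3}]$. Each stage has its own parameters

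$$r=\frac\rho\Lambda,\qquad\omega=\frac\kappa{r^2T},\qquad\theta=\kappa\rho r,\qquad\tau=\gamma\omega,\qquad Y=\frac Q{\Lambda^{7/2}}.$$

Substitution gives

$$\begin{gathered}r\le\kappa,\qquad\frac1{\kappa K}\le\tau\le\omega\le\kappa^3\theta,\qquad r^2\tau=\frac\kappa K,\\\rho r\tau K=\kappa\Lambda,\qquad\omega Y=\kappa\sqrt{\rho r^3}\le\kappa r,\qquad Y\ge Q^{-1/6}.\end{gathered}\tag{10}$$

Let $\mathbf e=(1,1,1,0)$, $\mathbf e'=(1,1,-2,0)$ and $\mathbf e''=(1,1,1,-1)$. For $h\in\mathbb R^2$, define

$$Uh=(h_1/\sqrt2,\,-h_1/\sqrt2,\,0,\,h_2),\qquad Jh=(h_2,-h_1).$$

The reflection $R=I-2UU^\top$ swaps the first two coordinates and negates the fourth. Write $y^k=U^\top x^k$, and let $\varphi_k$ be its polar angle.

With $G_0=G/16$, prescribe $g^k=t_k\mathbf e+s_k\mathbf e'+Uh^k$ for $k\le K$, where

$$t_k=G_0(4-k/K),\qquad s_k=G_0r\lambda_k\sin2\varphi_k,\qquad h^k=\lambda_k\omega(J+\theta I)y^k.$$

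The switch $\lambda_k$ is zero outside the stages. Within a stage, it passes through three parts:

1. It rises linearly from $0$ to $1$ in $\lceil1/\tau\rceil$ steps.
2. It stays at $1$ until $\|y^k\|\ge Y$ or $\lfloor K/10\rfloor$ steps have elapsed. We call this part the plateau.
3. It falls linearly to $0$ in $\lceil1/\tau\rceil$ steps.

By (10), a stage lasts at most $K/8$ steps.

The replaced example supplies a seed. Let $\sigma=\min\{1,n/T\}/Q$ and $\delta=\sigma/n$. Let $\psi$ vanish on $(-\infty,0]$ and satisfy $\psi'(t)=\min\{\sigma,Lt/8\}$ for $t\ge0$. We feed (1) with the gradients $g^k+\delta_k\mathbf e''$, where

$$\delta_k=\psi'(\langle\mathbf e'',x^k\rangle+\kappa T)/n\quad(k\le K/8),\qquad\delta_k=0\quad(k>K/8).$$

This defines the run recursively.

Before $N_1$, we have $y_1^k=0$, $c\delta_k\le-D_4^k\le\delta$ and $\langle\mathbf e'',D^k\rangle\asymp1$. In particular, $\delta_k=\delta$ as long as $\sum_{j<k}\gamma_j\le c\kappa T$. Thus $y_2^k$ is non-decreasing up to $N_1$, and

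$$c\kappa T\delta\le\|y^{N_1}\|\le CT\delta\le C/Q.\tag{11}$$

**Step 2: one iteration.** Let $\pi_k=\phi_k'(t_k)\in[c,1]$, which is non-decreasing, and put

$$E_k=(y_1^k)^2+\pi_k(y_2^k)^2\asymp\|y^k\|^2.$$

We prove by induction on $k$ that

$$E_j\le2E_k\ \text{ for }j\le k,\qquad E_k\le2Y^2/\pi_1\ \text{ if }k\text{ lies in a stage}.\tag{12}$$

By Step 1, this holds up to $N_1$. Assume it up to some $k\ge N_1$. Then $\|h^j\|\le C\omega Y\le C\kappa r$ within each stage so far. Hence $\|g^j\|\le G/2$, and the first three coordinates of $g^j$ are at least $G_0$.

The first two coordinates of the input are $\bar t_j\pm h_1^j/\sqrt2$, where $\bar t_j=t_j+s_j+\delta_j$. Applying the mean value theorem to $(m,u)\mapsto m/\sqrt{1+\rho_ku}$ gives

$$(U^\top D^k)_1=\frac{(\mathsf Mh_1)^k}{(1+\rho_k\tilde u)^{1/2}}-\frac{\rho_k\tilde m\,(\mathsf V(\bar th_1))^k}{(1+\rho_k\tilde u)^{3/2}}.\tag{13}$$

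Here $\tilde m$ and $\tilde u$ lie between the first and the second moments, respectively, of those two coordinates. The second component of $U^\top D^k$ is $D_4^k$, whose input is $h_2^j-\delta_j$. With $\iota_j=\|h^j\|+\delta_j$, it follows that

$$\|U^\top D^k\|\le C(\mathsf M\iota)^k+C\rho_k(\mathsf V\iota)^k.\tag{14}$$

By (10)–(12), $\iota_j\le C\kappa\|y^k\|$ for all $j\le k$.

Call $j$ *remote* if $j\le k-K/16$. By (2), the remote indices have total weight at most $e^{-cK^{1-p}}$. All stage parameters are at least $1/K$, so remote contributions fit within the error terms below. If $k$ is within $K/16$ of a stage, then the seed and any earlier stage are remote.

Suppose now that $k$ lies in a stage. Then (12) and (14) give $\|y^{k+1}-y^k\|\le C\tau\|y^k\|$, and hence

$$\|h^{k+1}-h^k\|\le C\tau\omega\|y^k\|,\qquad|s_{k+1}-s_k|\le Cr\tau.\tag{15}$$

The same bounds hold at the earlier indices of the stage. By (2), the mean lag is at most $C$ in $\mathsf M$ and at most $C/\rho$ in $\mathsf V$. Therefore

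$$\begin{aligned}(\mathsf Mh)^k&=h^k+O(\tau\omega\|y^k\|),&\rho_k(\mathsf V(\bar th_1))^k&=\rho_k\bar t_kh_1^k+O(\tau\omega\|y^k\|),\\\rho_k\tilde m&=\rho_k\bar t_k+O(\tau+\rho\omega Y),&\rho_k\tilde u&=\rho_k\bar t_k^2+O(\tau+\rho\omega Y).\end{aligned}$$

By (10), $\tau+\rho\omega Y\le2\theta$. The denominator of $D_4^k$ is $1+O(\theta)$. Substituting into (13), we obtain

$$y^{k+1}=y^k+\gamma_k\omega\lambda_k\big(-\phi_k'(t_k+s_k)\,y_2^k,\ y_1^k\big)+O(\theta\tau\|y^k\|).\tag{16}$$

With the weight $\pi_k$ held fixed, the energy changes by

$$2\gamma_k\omega\lambda_k\big(\pi_k-\phi_k'(t_k+s_k)\big)y_1^ky_2^k+O(\theta\tau E_k).$$

Now $-\phi_k''\asymp\rho$ on $[2G_0,5G_0]$, and $2y_1^ky_2^k=\|y^k\|^2\sin2\varphi_k$. Consequently,

$$\ln\frac{E_{k+1}}{E_k}=\Gamma_k+\Gamma_k'+O(\theta\tau),\qquad\Gamma_k\asymp\rho r\tau\lambda_k^2\sin^22\varphi_k,\qquad0\le\Gamma_k'\le\ln\frac{\pi_{k+1}}{\pi_k}.\tag{17}$$

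**Step 3: amplification.** On the plateau, (16) shows that the angle increases by an amount $\asymp\tau$ at every step. Comparison with $\int\sin^22\varphi\,d\varphi$ gives

$$\sum_{j\le k<l}\tau\sin^22\varphi_k\ge c\tau(l-j)-C.$$

Since $\theta=\kappa\rho r$ and $\kappa$ is small, (17) implies on the plateau that

$$\ln(E_l/E_j)\ge\rho r\big(c\tau(l-j)-C\big).\tag{18}$$

On each ramp, $\ln E$ falls by at most $C\theta$.

After a stage ends at an index $l$, the two averages in (14) decay with ratios at most $\mu$ and $1-b\rho$. The total movement of $y$ until the next stage, or until the end of the run, is thus at most $C\gamma\max_{j\le l}\iota_j\le C\kappa\|y^l\|$.

Altogether, $\ln E$ falls by at most $C\kappa<\ln2$ over any interval. This proves the first part of (12) at the next index.

For the second part, note that each stage starts with $\|y\|\le Y$. For the first stage this follows from (11). For the second it holds because the ratio of the two values of $Y$ tends to infinity with $Q$. By the stopping rule, every index in a stage therefore comes at most $2\lceil1/\tau\rceil+1$ steps after an index of that stage with $\|y\|\le Y$. Then (17) gives $E\le e^{C\rho r}Y^2/\pi_1\le2Y^2/\pi_1$, which completes the induction.

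A plateau either reaches $Y$ or lasts $\lfloor K/10\rfloor$ steps. By (10), (12) and (18), a stage therefore turns an initial norm $\|y\|$ into at least $c\min\{Y,e^{c\kappa\Lambda}\|y\|\}$. For large $Q$, (11) now gives

$$\|y^{N_2}\|\ge c\min\Big\{Q^{-1/6},\ \frac Tn\,e^{c\kappa^2Q^{1/3}}\Big\}.$$

In the second stage, $e^{c\kappa\Lambda}=Q^{c/\kappa}\ge Q^2$. Hence

$$\|y^{K+1}\|\ge c\min\Big\{\frac{\kappa^7Q}{\ln^{7/2}Q},\ \frac Tn\,e^{c\kappa^2Q^{1/3}}\Big\}.\tag{19}$$

**Step 4: convex realization.** The first three input coordinates are at least $G_0$, and they differ from each other by $O(|s_j|+\|h^j\|)$. By (1) and (14), every $k\le K$ satisfies

$$\langle\mathbf e,D^k\rangle\ge c,\qquad|\langle\mathbf e',D^k\rangle|+\|U^\top D^k\|\le C\kappa.\tag{20}$$

If $k$ is within $K/16$ of a stage, then, with the parameters of that stage,

$$|\langle\mathbf e',D^k\rangle|\le Cr,\qquad\|U^\top D^k\|\le C\omega Y\le Cr.\tag{21}$$

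Let $\hat g^k=(g^k+g^{k+1})/2$. We claim that, for $k<K$ and $j\le K$,

$$\frac{\langle\hat g^k-g^j,\,x^{k+1}-x^k\rangle}{k+\frac12-j}\ge\frac{c\gamma}K.\tag{22}$$

The component of $\hat g^k-g^j$ along $\mathbf e$ contributes $\gamma_kG_0\langle\mathbf e,D^k\rangle/K\ge c\gamma_k/K$. We bound the absolute contribution of the other components in two cases.

- If $|k-j|\ge K/20$, it is at most $C\gamma_k\kappa^2/K$, by (20).
- If $|k-j|<K/20$, the indices $j,k,k+1$ meet at most one stage. The contribution vanishes if they meet none. Otherwise, (15) and (21) bound it by $C\gamma_kr^2\tau=C\gamma_k\kappa/K$.

This proves (22) for small $\kappa$.

Define $F_1=0$, $F_{k+1}=F_k+\langle\hat g^k,x^{k+1}-x^k\rangle$ and $A_j(x)=F_j+\langle g^j,x-x^j\rangle$. Multiplying (22) by $|k+\frac12-j|$ and summing over the steps between $i$ and $j$ gives, for either order of $i$ and $j$,

$$B_{ij}:=A_i(x^i)-A_j(x^i)\ge c\gamma(i-j)^2/K.$$

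Each stage has $K^{-2}\le(r\tau)^2=\kappa\omega\gamma/K$. Hence (15) implies

$$\|g^i-g^j\|^2\le C\kappa B_{ij}.\tag{23}$$

We also need the reflected functions $A_j\circ R$, whose slopes are $Rg^j=g^j-2Uh^j$. We claim that

$$A_i(x^i)-A_j(Rx^i)=B_{ij}+2\langle h^j,y^i\rangle\ge\tfrac12B_{ij}+\tfrac12\kappa^{-3}\|h^j\|^2.\tag{24}$$

This is immediate if $h^j=0$. Otherwise $j$ lies in a stage, and

$$2\langle h^j,y^j\rangle=2\lambda_j\omega\theta\|y^j\|^2\ge\frac\theta\omega\|h^j\|^2.$$

If $|i-j|\le K/16$, then (21) gives $\|y^i-y^j\|\le C\gamma\omega Y|i-j|$. By Young's inequality and (10),

$$2\|h^j\|\|y^i-y^j\|\le\frac\theta{2\omega}\|h^j\|^2+C\kappa^2\frac\gamma K(i-j)^2.$$

If $|i-j|>K/16$, the left side is at most $C\kappa T$, whereas $B_{ij}\ge cT$. In both cases (24) follows, since $\theta/\omega\ge\kappa^{-3}$.

Apply Lemma 4 to the functions $A_j$, the functions $A_j\circ R$, and a constant function $-C_1T$. For small $\kappa$, its conditions at $x^i$ follow from (23), (24) and

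$$\|g^i-Rg^j\|^2\le2\|g^i-g^j\|^2+8\|h^j\|^2.$$

The condition for the constant function holds for large $C_1$, because $|F_i|\le CT$. We obtain a convex, $G/2$-Lipschitz, $L/2$-smooth function $F$ with

$$F\circ R=F,\qquad F(0)=0,\qquad F\ge-C_1T,\qquad\nabla F(x^k)=g^k\quad(k\le K).$$

**Step 5: the samples.** Let $\ell_+(x)=F(x)+\psi(\langle\mathbf e'',x\rangle+\kappa T)$ and $\ell_-=\ell_+\circ R$. These losses satisfy Assumption 1. Let $S$ consist of $n-1$ copies of $F$ and one copy of $\ell_+$, and let $S'$ contain $\ell_-$ instead of $\ell_+$. Both objectives have initial gap at most $CT$.

By (20), $\langle\mathbf e'',x^k\rangle\le-cT<-\kappa T$ for $k>K/8$. Hence $\nabla f_S(x^k)=g^k+\delta_k\mathbf e''$ for every $k\le K$, so the run on $S$ is the prescribed run.

The update (1) commutes with signed permutations of the coordinates. The run on $S'$ is therefore $Rx^k$, and the outputs are $2\|y^{K+1}\|$ apart. Since $\kappa$ is a fixed constant, (19) completes the proof. □

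### B.3. Proof of Corollary 1

In the first case $Q\le1$, and the claim follows from Theorem 1 and the first bound of Theorem 2.

In the second case $Q\to\infty$ as $K\to\infty$. Theorem 1 bounds the supremum from above, and Theorem 2 with large $n$ bounds it from below.

For fixed $\eta$, the quantity $T$ is a constant multiple of a power of $Q$. For large $n$, Theorem 1 therefore shows that $\epsilon_{\rm stab}\ge1$ requires $Q\ge c\ln^3n$. Theorem 2 shows that $Q\ge C\ln^3n$ suffices. Solving for $K$ gives the claim. □
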